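# A short proof of Dudley's theorem on functionals of scatter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dudley showed that in dimension $d\ge 2$, a scatter estimator defined for all samples of a given size and equivariant under every affine map, invertible or not, is a multiple of the sample covariance matrix. He deduced that an affinely equivariant scatter functional which is weakly continuous on all empirical measures vanishes. A shorter proof is given, based on interchanging two observations. It constructs no inner product, uses no parallelogram law, and is the same for all $d\ge2$. It also yields Obenchain's characterization of the sample mean.

## 1. Introduction

Points of $\mathbb{R}^d$ will be column vectors, and a prime will denote the transpose. A sample $X_1,\dots,X_n\in\mathbb{R}^d$ will be identified with the $d\times n$ matrix $X$ having those columns. It has empirical measure $P_X:=n^{-1}\sum_j\delta_{X_j}$ and mean $\overline X:=n^{-1}\sum_jX_j$, and is *centered* if $\overline X=0$. One-dimensional samples $u\in\mathbb{R}^n$, such as $a'X$ for $a\in\mathbb{R}^d$, will be row vectors, with $|u|^2:=uu'$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$ and $\mathbf 1:=(1,\dots,1)$.

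The purpose of this note is to give a simpler proof of Theorem 5 of Dudley [3], restated as Theorem 3 below. The proof rests on one elementary lemma. References are given for credit only, and no result from them is used.

Call a function on $\mathbb{R}^n$ *symmetric* if it is unchanged by permutations of the coordinates. Call the vectors $e_i-e_j$, $i\ne j$, *transfers*. Changing two coordinates at a time while fixing their sum is a classical device in majorization, e.g. [4, Chapter II]. The lemma is also a finite relative of the "collapse to the mean" of law-invariant functionals, studied in [1] and [6].

**Lemma 1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be symmetric. Suppose that $t\mapsto f(u+tw)$ is an affine function on $\mathbb{R}$ for each $u\in\mathbb{R}^n$ and each transfer $w$. Then $f(u)=f(0)$ for every centered $u$.*

*Proof.* Let $w=e_i-e_j$ and $g(t):=f(u+tw)$. Interchanging coordinates $i$ and $j$ takes $u+tw$ to $u+(u_j-u_i-t)w$, so $g(t)\equiv g(u_j-u_i-t)$. Thus the slope of $g$ equals its own negative, and $g$ is constant. So adding a multiple of a transfer never changes $f$. A centered $u$ equals $\sum_{i<n}u_i(e_i-e_n)$, and so is reached from $0$ by such additions. $\square$

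## 2. Equivariant functionals of location and scatter

The definitions are those of [3, Section 2], specialized to empirical measures.

**Definitions.** Let $\mu$ and $\Sigma$ be functionals of empirical measures, with values in $\mathbb{R}^d$ and in the nonnegative definite symmetric $d\times d$ matrices respectively. Write $\mu(X):=\mu(P_X)$ and $\Sigma(X):=\Sigma(P_X)$, so that neither depends on the order of the columns of $X$. They are *affinely equivariant* functionals of *location* and of *scatter* if, respectively,

$$(1)\qquad \mu(BX+b\mathbf 1)=B\mu(X)+b,\qquad \Sigma(BX+b\mathbf 1)=B\Sigma(X)B'$$

for all $X$, all $b\in\mathbb{R}^d$ and all nonsingular $d\times d$ matrices $B$. They are *singularly affine equivariant* if (1) holds for singular $B$ as well.

For $d\ge2$ and $u,v\in\mathbb{R}^n$, let $[u;v]$ be the $d\times n$ matrix with first row $u$, second row $v$, and any other rows $0$. For $a\in\mathbb{R}^d$, let $B_a$ be the $d\times d$ matrix with first row $a'$ and other rows $0$. Then $B_aX=[a'X;0]$.

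The case of location is not needed later, but shows the method in its simplest form. In [3, Theorem 4(a)] it is attributed to Obenchain [7], by way of Rousseeuw [8].

**Proposition 2.** *Fix $d\ge2$ and $n$. If $\mu$ is a singularly affine equivariant location functional defined for all samples of size $n$ in $\mathbb{R}^d$, then $\mu(X)\equiv\overline X$.*

*Proof.* The function $m(u):=\mu_1([u;0])$ is symmetric, and (1) for $B_a$ gives $m(a'X)=a'\mu(X)$. So $m(0)=0$, and $m(u+tw)=\mu_1([u;w])+t\mu_2([u;w])$ is affine in $t$. If $X$ is centered, so is every $a'X$, and Lemma 1 gives $\mu(X)=0$. The general case follows by translation. $\square$

For scatter, the function corresponding to $m$ is quadratic along lines. But along transfers, by symmetry, its leading coefficient is always the same. Subtracting one multiple of $|u|^2$ removes that coefficient, and Lemma 1 applies again.

The next theorem is due to Dudley [3, Theorem 5], who credits Davies [2, p. 1879] with a statement close to part (b). Virta [9] characterizes the covariance by means of the central limit theorem. His functionals are defined on all laws with finite second moments, in all dimensions, and are Wasserstein continuous at normal laws, so that argument does not give part (a). The first step below, identity (2), is standard and appears in [9, Lemma 3].

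**Theorem 3.** *Let $d\ge2$.*

(a) *Fix $n\ge2$, and let $\Sigma$ be a singularly affine equivariant scatter functional defined for all samples of size $n$ in $\mathbb{R}^d$. Then for some constant $c_n\ge0$ and all $X$,*

$$\Sigma(X)=\Sigma(X-\overline X\mathbf 1)=c_n(X-\overline X\mathbf 1)(X-\overline X\mathbf 1)'.$$

(b) *Let $\Sigma$ be an affinely equivariant scatter functional, defined and weakly continuous on the set of all empirical measures on $\mathbb{R}^d$, of all sample sizes. Then $\Sigma\equiv0$.*

*Proof.* By (1) with $B=I$, it is enough in both parts to find $\Sigma(X)$ for centered $X$.

(a) Let $q(u):=\Sigma_{11}([u;0])\ge0$. Then (1) for $B_a$ gives, for all $X$ and $a$,

$$(2)\qquad q(a'X)=a'\Sigma(X)a.$$

Since $q$ is symmetric, it has the same value, say $2c_n$, at all transfers. So the symmetric function $f(u):=q(u)-c_n|u|^2$ vanishes at each transfer. By (2),

$$(3)\qquad f(a'X)=a'D(X)a,\quad\text{where}\quad D(X):=\Sigma(X)-c_nXX'.$$

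For any $u\in\mathbb{R}^n$ and transfer $w$, apply (3) to $[u;w]$ with $a=(s,t,0,\dots,0)'$. Writing $D:=D([u;w])$, we get

$$f(su+tw)=D_{11}s^2+2D_{12}st+D_{22}t^2 .$$

Hence $f(0)=0$ and $D_{22}=f(w)=0$, so $f(u+tw)$ is affine in $t$. By Lemma 1, $f$ vanishes at all centered vectors. Thus if $X$ is centered, (3) gives $a'D(X)a=0$ for all $a$. As $D(X)$ is a symmetric matrix, it is $0$, proving (a).

(b) For any $B$, the matrix $B+\varepsilon I$ is nonsingular for all small $\varepsilon>0$. Letting $\varepsilon\downarrow0$, weak continuity extends (1) to $B$. So (a) holds for each sample size at least $2$, and $B=0$ gives $\Sigma(\delta_0)=0$.

Let $X$ be centered. For $k=2,3,\dots$, form the samples

$$Y_k:=(X,X,\dots,X),\qquad Z_k:=(kX,0,\dots,0),$$

each made of $k^2$ blocks of the size of $X$. They are centered, have equal sizes, and satisfy $Y_kY_k'=k^2XX'=Z_kZ_k'$. So $\Sigma(Y_k)=\Sigma(Z_k)$ by (a). Now $P_{Y_k}=P_X$, while $P_{Z_k}$ has mass at least $1-k^{-2}$ at $0$ and so converges weakly to $\delta_0$. Therefore $\Sigma(X)=\Sigma(Z_k)\to\Sigma(\delta_0)=0$. $\square$

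**Remarks.** The proof of (a) in [3] first shows that $\Sigma_{12}$, as a function of the first two rows of $X$, is a semi-inner product on $\mathbb{R}^n$. The main work is additivity, proved separately for $d\ge3$ and for $d=2$. The latter case takes four applications of the parallelogram law, in the manner of Jordan and von Neumann [5]. Only then is permutation invariance used, to identify the $n\times n$ matrix of the form, after which the other entries of $\Sigma$ are recovered. Here permutation invariance is used at the outset, on one line at a time, and all those steps drop out.

In (b), the ideas of passing to singular maps by continuity, repeating observations, and sending a small mass far away are Dudley's. Comparing two samples of equal size just saves finding how $c_n$ depends on $n$.

## References

[1] Bellini, F., Koch-Medina, P., Munari, C. and Svindland, G. (2021). Law-invariant functionals that collapse to the mean. *Insurance Math. Econom.* **98**, 83–91.

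[2] Davies, P. L. (1993). Aspects of robust linear regression. *Ann. Statist.* **21**, 1843–1899.

[3] Dudley, R. M. (2006). Some facts about functionals of location and scatter. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series **51**, 207–219. arXiv:math/0612709.

[4] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

[5] Jordan, P. and von Neumann, J. (1935). On inner products in linear, metric spaces. *Ann. of Math.* **36**, 719–723.

[6] Liebrich, F.-B. (2026). A unifying perspective on the collapse to the mean for law-invariant functionals. arXiv:2608.03466.

[7] Obenchain, R. L. (1971). Multivariate procedures invariant under linear transformations. *Ann. Math. Statist.* **42**, 1569–1578.

[8] Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B, 283–297. Reidel, Dordrecht.

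[9] Virta, J. On characterizations of the covariance matrix. arXiv:1810.01147, revised version (first version 2018).

The attributions to [2], [7] and [8] follow [3].
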